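\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bL}{\mathbb L}
\newcommand{\I}{\mathbf I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A central limit theorem in total variation with optimal dimension dependence
for stochastic gradient descent with random search directions}
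\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with random search directions computes one directional
derivative per iteration and is designed for large dimensions $d$. Its central limit
theorem, due to Gbaguidi, holds for fixed $d$ and has no rate. For Gaussian and
spherical directions, we prove that the convergence holds in total variation, and we
determine its worst-case rate in both $d$ and the number $n$ of iterations. With steps
$1/(n+d)$, the rate is $d/\sqrt n$, $d\log(n/d)/\sqrt n$ or $d^\rho n^{1/2-\rho}$,
according as the smallest eigenvalue $\rho>1/2$ of the Hessian at the minimizer is
larger than, equal to or smaller than $1$. The objective need not be convex and the
innovations need not have a density. A matching lower bound holds for a single
coordinate of the iterate. In particular, for $\rho>1$, the normal approximation is
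uniformly valid exactly when $n/d^2\to\infty$.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_N$ be smooth functions on $\R^d$. We are concerned with the problem
\begin{equation}\tag{$\mathcal P$}\label{problem}
 \min_{x\in\R^d}f(x),\qquad f(x)=\frac1N\sum_{j=1}^Nf_j(x).
\end{equation}
Stochastic gradient descent (SGD) draws an index $U_{n+1}$ uniformly from
$\{1,\dots,N\}$ and computes all $d$ partial derivatives of $f_{U_{n+1}}$. A cheaper
iteration also draws a vector $V_{n+1}$ with $\E[V_{n+1}V_{n+1}^T]=\I_d$ and
differentiates in that direction only. This is the SCORS algorithm studied by
Gbaguidi \cite{gbaguidi}. With the step $1/n$, it reads
\begin{equation}\tag{SCORS}\label{scors}
 X_{n+1}=X_n-\frac1nV_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n).
\end{equation}
Vectors of the canonical basis give stochastic coordinate descent. The algorithms
put forward in \cite{gbaguidi} use Gaussian or spherical directions.

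Let $x^*$ be the minimizer, $H=\nabla^2f(x^*)$ and $\rho=\lambda_{\min}(H)$.
Theorem~2 of \cite{gbaguidi} assumes that $\rho>1/2$, that $X_n\to x^*$ almost surely,
and that the directions are i.i.d.\ with four moments. It states that
$\sqrt n(X_n-x^*)$ converges in distribution to $\cN_d(0,\Sigma)$, where
\begin{equation}\label{sigma}
 \Sigma=\int_0^\infty e^{-(H-\I_d/2)t}\,\Gamma\,e^{-(H-\I_d/2)t}dt,\quad
 \Gamma=\E[VV^TQVV^T],\quad
 Q=\frac1N\sum_{j=1}^N\nabla f_j(x^*)\nabla f_j(x^*)^T.
\end{equation}
The algorithm is meant for large $d$, but this statement does not say how many
iterations the normal approximation then requires. We answer this question in terms of
\begin{equation}\label{rate}
 r(n,d)=\begin{cases}
 d/\sqrt n&\text{if }\rho>1,\\
 d\log(en/d)/\sqrt n&\text{if }\rho=1,\\
 d^\rho\,n^{1/2-\rho}&\text{if }1/2<\rho<1.
 \end{cases}
\end{equation}

Our first result concerns rotation invariant directions. It bounds the total variation
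distance between $\sqrt n(X_n-x^*)$ and $\cN_d(0,\Sigma)$ by $Cr(n,d)$, where $C$ does
not depend on $n$, $d$ or $N$ (Section~\ref{sec:upper}). Our second result is that
this rate cannot be improved in any of the three regimes, even if one only tests
half-spaces. The same obstruction applies to uniformly sampled coordinate directions
(Section~\ref{sec:lower}).

\subsubsection*{Organization of the paper.}
Earlier work is reviewed in Section~\ref{sec:related}. Section~\ref{sec:prelim} fixes
the notation and the assumptions, and Section~\ref{sec:main} states the results. The
two theorems are proved in the appendices.

\section{Related work}\label{sec:related}

Asymptotic normality of stochastic approximation is classical \cite{fabian}, and the
proof in \cite{gbaguidi} rests on a general theorem of Zhang \cite{zhang}. Chen, Lai,
Li and Zhang \cite{chen} obtained central limit theorems for Kiefer--Wolfowitz methods
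with random directions and computed $\Gamma$ for the usual direction laws. These
results give no rate for the normal approximation.

Much of the quantitative theory concerns averaged SGD. Anastasiou, Balasubramanian and
Erdogdu \cite{abe} treated smooth test functions. Shao and Zhang
\cite[Theorem 3.4]{shao} treated convex sets. For steps $n^{-\alpha}$ with
$1/2<\alpha<1$ and noise of norm $\sqrt d$, which is the size of the noise in
\eqref{scors}, their bound is of order $d^2n^{-1/2}+d^{3/2}n^{1/2-\alpha}$. Later
bounds on convex sets include \cite{sheshukova,cai}. For the last iterate, Wasserstein
bounds were given by Kong and Srikant \cite{kong} and by Haque, Wang, Zhang and
Maguluri \cite{haque}. Seo \cite{seo} found the sharp dependence on a constant step.

The closest result in total variation is that of Konakov, Mammen and Huang
\cite{konakov}. Theorem~2.1 of the first version of that paper compares the
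transitions of a truncated Robbins--Monro procedure with those of a diffusion, with
error $n^{-1/2}\log^2n$ for steps of order $1/n$. The dimension is fixed, and the
innovations must have a five times differentiable density. This excludes \eqref{scors}:
with spherical directions, one step is supported on finitely many spheres. We know of
no earlier total variation bound for a nonlinear stochastic gradient method that is
sharp in the dimension.

Several ideas below are borrowed. Building a score for a sum from scores of its terms
goes back to Stam \cite{stam} and underlies the central limit theorem in Fisher
information \cite{johnson}. Scores are obtained by integration by parts in
\cite{nn,nps,dung}. Lemma~\ref{lem:seed} is a localized Malliavin integration by parts,
a tool applied to Markov chains by Bally and Rey \cite{bally}. We also use the
Ornstein--Uhlenbeck form of Stein's method \cite{barbour,gotze} and Lindeberg's
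replacement method. The threshold $n\asymp d^2$ is familiar for maximum likelihood
estimators \cite{portnoy}, and nonlinear bias is used for lower bounds on averaged SGD
in \cite{belomestny}. What we add is a recursion that carries a score along the
nonlinear, singular dynamics \eqref{scors} without loss in the dimension.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix
or multilinear form, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. For a random
vector, $\|X\|_p=(\E|X|^p)^{1/p}$. The distance $\dtv$ is the largest difference between
the probabilities of a Borel set. The $i$-th coordinate of $x$ is $x^{(i)}$.

The recursion \eqref{scors} is run for $n\geqslant n_0$. The sequences $(U_n)$ and
$(V_n)$ are i.i.d., independent of each other and of $X_{n_0}$. The assumptions involve
three constants $L\geqslant2$, $\mu\in(0,1]$ and $\rho>1/2$.

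\begin{assumption}\label{a:dir}
We have $d\geqslant2$ and $V_n=\sqrt{\zeta_n}\,\Theta_n$, where $\Theta_n$ is uniform on
the sphere $\mathbb S=\{\theta:|\theta|^2=d\}$ and $\zeta_n\geqslant0$ is independent of
$\Theta_n$. Moreover, $\E\zeta_n=1$ and $\|\zeta_n\|_p\leqslant Lp$ for all $p\geqslant1$.
\end{assumption}

\noindent\textbf{Choices of the direction distribution.}
The spherical choice $\mathbf{(S)}$ of \cite{gbaguidi} is $\zeta_n=1$. The Gaussian
choice $\mathbf{(G)}$ is $d\zeta_n\sim\chi^2_d$. Both satisfy Assumption~\ref{a:dir}
with $L=2$. The fourth moments of the sphere give, as in \cite{chen},
\begin{equation}\label{gamma}
 \Gamma=\E[\zeta_n^2]\,\frac d{d+2}\big(\tr(Q)\I_d+2Q\big).
\end{equation}

\begin{assumption}\label{a:drift}
There is a point $x^*$ such that $\nabla f(x^*)=0$ and
$\ip{x-x^*}{\nabla f(x)}\geqslant\mu|x-x^*|^2$ for all $x$. The smallest eigenvalue of
$H=\nabla^2f(x^*)$ is $\rho$.
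\end{assumption}

\begin{assumption}\label{a:smooth}
Each $f_j$ is of class $C^3$, with $\|\nabla^2f_j\|\leqslant L$ and
$\|\nabla^3f_j\|\leqslant L$ on $\R^d$, and $|\nabla f_j(x^*)|\leqslant L$. Moreover,
$\tr Q\geqslant1/L$.
\end{assumption}

\begin{assumption}\label{a:start}
We have $d/L\leqslant n_0\leqslant Ld$ and $\|X_{n_0}-x^*\|_{40/\mu}\leqslant L$.
\end{assumption}

The inequality in Assumption~\ref{a:drift} is the one used for the moment bounds in
\cite{gbaguidi}. It does not imply convexity. The constant $\mu$ may be arbitrarily
small and does not affect the rate. Assumption~\ref{a:smooth} asks for one more
derivative than \cite{gbaguidi}, and it allows $Q$ to have rank one.

For fixed $d$, the starting time $n_0=1$ of \cite{gbaguidi} is covered by taking
$L\geqslant d$. For growing $d$, Assumption~\ref{a:start} amounts to steps of the form
$1/(n+d)$. Some shift is needed for stability. Indeed, for spherical directions and the
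two functions $\rho|x|^2/2\pm x^{(1)}$,
\[
 \E|X_{k+1}|^2=\Big(\big(1-\tfrac\rho k\big)^2+\tfrac{\rho^2(d-1)}{k^2}\Big)\E|X_k|^2
 +\frac d{k^2}.
\]
The factor is at least $2$ while $k\leqslant\rho\sqrt{(d-1)/2}$. Starting at $n_0=1$
therefore produces a second moment which is exponentially large in $\sqrt d$.

\section{Main results}\label{sec:main}

\subsection{Central limit theorem in total variation}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $(X_n)$ be given by \eqref{scors}, under Assumptions~\ref{a:dir}--\ref{a:start}.
There is a constant $C$, depending only on $L$, $\mu$ and $\rho$, such that for all
$n\geqslant\max(n_0,d)$,
\[
 \dtv\big(\sqrt n(X_n-x^*),\,\cN_d(0,\Sigma)\big)\leqslant C\,r(n,d),
\]
where $\Sigma$ and $r(n,d)$ are defined in \eqref{sigma} and \eqref{rate}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}, which relies on Appendices~\ref{app:mom}
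and~\ref{app:score}.
\end{proof}

The argument conditions on the indices $U_k$ and the radii $\zeta_k$, and integrates by
parts in the directions $\Theta_k$. This yields a random vector which plays the role of
the score of $X_n$. We show that it is close to the score of a Gaussian law. Thus $X_n$
is close in total variation to a sum of independent vectors plus an independent Gaussian
vector. The Gaussian part then smooths out the discrete noise due to the indices.

The theorem controls the coverage error of every confidence region of the form
$X_n+A/\sqrt n$, with $A$ a deterministic Borel set. Some restriction on the directions
is unavoidable. For SGD or coordinate descent started at a deterministic point, $X_n$
takes finitely many values, so the distance equals $1$ for every $n$.

When no rate is wanted, the global assumptions can be dropped.

\begin{corollary}\label{cor}
Fix $d$, let $n_0=1$, and let Assumption~\ref{a:dir} hold. As in
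\cite[Theorem 2]{gbaguidi}, suppose that $\nabla f(x^*)=0$, $\rho>1/2$ and $X_n\to x^*$
almost surely. If $Q\neq0$ and each $f_j$ is $C^3$ near $x^*$, then $\sqrt n(X_n-x^*)$
converges to $\cN_d(0,\Sigma)$ in total variation.
\end{corollary}
\begin{proof}
Fix, here and below, a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on
$[0,1]$ and to $0$ on $[2,\infty)$. Let $T_j$ be the second order Taylor polynomial of
$f_j$ at $x^*$, and set $\tilde f_j=T_j+\chi_0(|x-x^*|/\epsilon)(f_j-T_j)$. This function
has a bounded third derivative, and its Hessian is everywhere within $O(\epsilon)$ of
$\nabla^2f_j(x^*)$. For small $\epsilon$ and large $L$, the $\tilde f_j$ therefore
satisfy Assumptions~\ref{a:drift} and~\ref{a:smooth}, with the same $H$ and $Q$.

Run the algorithm for the $\tilde f_j$ from time $k$, with the same indices and
directions. Start it at $X_k$ if $|X_k-x^*|\leqslant\epsilon$, and at $x^*$ otherwise.
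The two runs coincide on the event $\{\sup_{n\geqslant k}|X_n-x^*|\leqslant\epsilon\}$.
By Theorem~\ref{th:upper}, with $n_0=k$ and $L$ large enough, the upper limit of the
distance is at most the probability of the complement. This probability tends to $0$ as
$k\to\infty$.
\end{proof}

\subsection{Optimality of the rate}\label{sec:lower}

The lower bound also covers every direction law such that
\begin{equation}\label{bounded}
 \E[VV^T]=\I_d\qquad\text{and}\qquad|V|^2\leqslant Ld\quad\text{a.s.}
\end{equation}
This includes uniformly sampled coordinates and vectors of independent signs.

\begin{theorem}\label{th:lower}
Let $\rho>1/2$, $\mu=1/4$, and let $L$ be large enough in terms of $\rho$. There are
$c,C_0>0$, depending only on $L$ and $\rho$, with the following property. For every
$d\geqslant2$, there is a strongly convex problem \eqref{problem} satisfying
Assumptions~\ref{a:drift} and~\ref{a:smooth} for which the algorithm started at
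$X_d=x^*$ satisfies
\[
 \sup_{t\in\R}\Big|\P\big(\sqrt n(X_n-x^*)^{(1)}\leqslant t\big)-\P(Z\leqslant t)\Big|
 \geqslant c\min\{1,r(n,d)\}.
\]
This holds for all $n\geqslant C_0d$, every centered Gaussian variable $Z$, and every
direction law satisfying Assumption~\ref{a:dir} or \eqref{bounded}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $n\geqslant C_0d$, the largest total variation distance over this class of problems
is therefore of exact order $\min\{1,r(n,d)\}$. It tends to zero if and only if
\[
 \frac n{d^2}\to\infty\quad(\rho>1),\qquad
 \frac n{(d\log d)^2}\to\infty\quad(\rho=1),\qquad
 \frac n{d^{2\rho/(2\rho-1)}}\to\infty\quad(\rho<1).
\]
Multiplying the step by a constant multiplies $\rho$ by the same constant. Hence the
condition $\rho>1/2$ is enough in fixed dimension, whereas in high dimension the step
should be tuned so that $\rho>1$.

\appendix

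\section{Moments and linearization}\label{app:mom}

From now on $x^*=0$. The letters $c$ and $C$ denote positive constants which depend only
on $L,\mu,\rho$ and may change from line to line. Let $\F_k$ be generated by $X_{n_0}$
and all the variables drawn up to time $k$, and let $\E_k=\E[\,\cdot\,|\F_k]$. Put
\[
 \beta_n=\frac{r(n,d)}{\sqrt n},\qquad P_k=\I_d-\frac Hk,\qquad
 \Phi_{k,n}=P_{n-1}\cdots P_k,\qquad\Phi_{n,n}=\I_d.
\]
These matrices are symmetric. Since $\|P_j\|=1-\rho/j$ for $j\geqslant L$, we have
$\|\Phi_{k,n}\|\leqslant\prod_{j=k}^{n-1}\|P_j\|\leqslant C(k/n)^\rho$. Also,
$\Phi_{k,n}\succeq c\I_d$ if $k\geqslant\max(n/2,2L)$. Comparison with integrals gives,
for $n\geqslant\max(n_0,d)$,
\begin{equation}\label{sums}
 \Big(\frac dn\Big)^\rho+\max_{n_0\leqslant k\leqslant n}\Big(\frac kn\Big)^\rho\frac dk
 +\sum_{k=n_0}^n\Big(\frac kn\Big)^\rho\frac d{k^2}
 +\Big(\sum_{k=n_0}^n\Big(\frac kn\Big)^{2\rho}\frac{d^2}{k^3}\Big)^{1/2}
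 \leqslant C\beta_n.
\end{equation}

We shall use the following fact twice. Suppose that nonnegative sequences satisfy
$y_{k+1}^2\leqslant(a_ky_k+u_k)^2+v_k^2$ and $\prod_{j=k}^{n-1}a_j\leqslant C(k/n)^\rho$
for $k_0\leqslant k<n$. Then
\begin{equation}\label{unroll}
 y_n\leqslant C\Big[\Big(\frac{k_0}n\Big)^\rho y_{k_0}
 +\sum_{k=k_0}^{n-1}\Big(\frac kn\Big)^\rho u_k
 +\Big(\sum_{k=k_0}^{n-1}\Big(\frac kn\Big)^{2\rho}v_k^2\Big)^{1/2}\Big].
\end{equation}
Indeed, let $y'_{k+1}=a_ky'_k+u_k$ and $(y''_{k+1})^2=(a_ky''_k)^2+v_k^2$, with
$y'_{k_0}=y_{k_0}$ and $y''_{k_0}=0$. The triangle inequality in $\R^2$ gives
$y_k\leqslant y'_k+y''_k$ by induction.

The linearized iterate is
\[
 Y_n=-\sum_{k=n_0}^{n-1}\frac1k\Phi_{k+1,n}\varepsilon_{k+1},\qquad
 \varepsilon_k=V_kV_k^T\nabla f_{U_k}(0).
\]
The vectors $\varepsilon_k$ are i.i.d.\ and centered, with covariance $\Gamma$.

\begin{lemma}\label{lem:mom}
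Let Assumptions~\ref{a:drift}--\ref{a:start} hold, together with Assumption~\ref{a:dir}
or \eqref{bounded}. Then $\|X_k\|_{40}\leqslant C\sqrt{d/k}$ for $k\geqslant n_0$, and
$\|X_k-Y_k\|_2\leqslant C\beta_k$ for $k\geqslant\max(n_0,d)$.
\end{lemma}
\begin{proof}
Under either condition on the directions, $\E|VV^Th|^p\leqslant C_pd^{p-1}|h|^p$ for
$p\geqslant2$. Let $q=40/\mu$, $p\in\{40,q\}$ and $t_k=d/k\leqslant L$. Taylor's formula
gives $|x+y|^p\leqslant|x|^p+p|x|^{p-2}\ip xy+C(|x|^{p-2}|y|^2+|y|^p)$. With $x=X_k$, we
obtain
\[
 \E_k|X_{k+1}|^p\leqslant|x|^p-\frac pk|x|^{p-2}\ip x{\nabla f(x)}
 +\frac Ck\Big(t_k|x|^{p-2}(1+|x|^2)+t_k^{p-1}(1+|x|^p)\Big).
\]
By Young's inequality, for every $\epsilon>0$,
\begin{equation}\label{mom}
 \E|X_{k+1}|^p\leqslant\Big(1+\frac\epsilon k+\frac{Cd}{k^2}\Big)\E|X_k|^p
 -\frac pk\E\big[|X_k|^{p-2}\ip{X_k}{\nabla f(X_k)}\big]+\frac{C_\epsilon t_k^{20}}k.
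\end{equation}
Note that $\sum_{k\geqslant n_0}d/k^2\leqslant C$. Hence, for a fixed $b>20$, any
nonnegative sequence with $z_{n_0}\leqslant C$ and
$z_{k+1}\leqslant(1-b/k+Cd/k^2)z_k+Ct_k^{20}/k$ satisfies $z_k\leqslant Ct_k^{20}$.

Take first $p=q$ and $\epsilon=10$. Assumption~\ref{a:drift} gives such a recursion with
$b=30$, so $\E|X_k|^q\leqslant Ct_k^{20}$. Next, let $\rho'=(\rho+1/2)/2$. We have
$\ip x{\nabla f(x)}\geqslant\rho'|x|^2$ for $|x|\leqslant c$, and
$\ip x{\nabla f(x)}\geqslant0$ everywhere. Therefore
$|x|^{38}\ip x{\nabla f(x)}\geqslant\rho'|x|^{40}-C|x|^q$. Now \eqref{mom} with $p=40$
and small $\epsilon$ gives the recursion with $b=40\rho'-\epsilon>20$. This proves the
first claim.

Finally, $X_{k+1}-Y_{k+1}-P_k(X_k-Y_k)$ equals
\[
 -\frac1k\Big(V_{k+1}V_{k+1}^T\big(\nabla f_{U_{k+1}}(X_k)-\nabla f_{U_{k+1}}(0)\big)
 -HX_k\Big).
\]
Its conditional mean has norm at most $C|X_k|^2/k$, and its second moment is at most
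$Cd^2/k^3$. Apply \eqref{unroll} with $y_k=\|X_k-Y_k\|_2$, $a_k=\|P_k\|$, $u_k=Cd/k^2$
and $v_k^2=Cd^2/k^3$, and then use \eqref{sums}.
\end{proof}

\section{Construction of an approximately Gaussian score}\label{app:score}

In this appendix and the next, Assumptions~\ref{a:dir}--\ref{a:start} hold and $n$ is
fixed. Since $r(n,d)\geqslant d/\sqrt n$, Theorem~\ref{th:upper} is trivial if
$n<d^2$ or if $n$ is bounded. We therefore assume that $d\leqslant\sqrt n$ and that $n$
is large in terms of $L,\mu,\rho$. Set
\[
 m=\lceil n^{3/4}\rceil,\qquad\delta=n^{-1/16},\qquad\chi(x)=\chi_0(|x|/\delta).
\]
Then $d/m\leqslant n^{-1/4}$, and Lemma~\ref{lem:mom} gives, for $k\geqslant m$,
\begin{equation}\label{tail}
 \P(|X_k|>\delta)\leqslant Cn^{-5/2},\qquad\|\nabla\chi(X_k)\|_2\leqslant C/n.
\end{equation}
The time $m$ is early enough for logarithmic losses near it to be forgotten:
\begin{equation}\label{forget}
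 \Big(\frac mn\Big)^\rho\frac dm\sqrt{\log n}\leqslant C\beta_n.
\end{equation}
Indeed, the left side equals $\beta_n(m/n)^{\rho-1}\sqrt{\log n}$ if $\rho>1$, and
$\beta_n(d/m)^{1-\rho}\sqrt{\log n}$ if $\rho<1$. If $\rho=1$, use
$\log(en/d)\geqslant\frac12\log n$.

Let $\G$ be generated by $\F_m$ and by all the $(U_k,\zeta_k)$. We write $\E^\G$ for
integration over $\Theta_{m+1},\dots,\Theta_n$, all other variables being frozen. A
\emph{weighted score at time $k$} is a bounded $\F_k$-measurable pair $(w,S)$, with
values in $[0,1]\times\R^d$, such that for every value of the frozen variables
\begin{equation}\label{score}
 \E^\G[w\nabla\phi(X_k)]=\E^\G[\phi(X_k)S]\qquad\text{for all }\phi\in C^1(\R^d).
\end{equation}
In particular, $\phi$ may depend on the frozen variables. No growth condition is needed,
because the integration is over a compact set. For a Gaussian vector $X$ with mean $M$
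and covariance $K$, the corresponding identity holds with $w=1$ and $KS=X-M$. Our aim is
to obtain these two relations approximately at time $n$.

\subsection{One iteration}

Fix $k\in[m,n)$. Abbreviate $\gamma=1/k$, $\theta=\Theta_{k+1}$, $\zeta=\zeta_{k+1}$, and
\[
 g(x)=\zeta\nabla f_{U_{k+1}}(x),\qquad A(x)=\zeta\nabla^2f_{U_{k+1}}(x),\qquad
 F(x,\theta)=x-\gamma\theta\theta^Tg(x).
\]
Thus $X_{k+1}=F(X_k,\theta)$. The Jacobian matrix of $F$ in $x$ is
$J=\I_d-\gamma\theta\theta^TA$. Let $\iota$ be the indicator of
$\{\zeta\leqslant n^{1/8}\}$. Any expression multiplied by $\iota$ is read as zero
outside this event. On it, $\gamma d\|A\|\leqslant1/2$ for all $x$, so that
\[
 \|J^{-T}\|\leqslant2,\qquad J^{-T}=\I_d+\gamma\kappa A\theta\theta^T,\qquad
 \kappa=(1-\gamma\theta^TA\theta)^{-1}\in[2/3,2].
\]
Define also
\[
 \eta=(\theta\theta^T-\I_d)g,\qquad
 D=\big(\ip\theta g\I_d+\theta g^T\big)\Big(\I_d-\frac{\theta\theta^T}d\Big),\qquad
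 \Pi=\frac12DD^T.
\]
The matrix $D$ is the differential of $\theta\mapsto\theta\theta^Tg$ along $\mathbb S$.
Each coordinate of $\eta$ is a spherical harmonic of degree two. As $\mathbb S$ has
radius $\sqrt d$, it is an eigenfunction of the Laplacian of $\mathbb S$ with eigenvalue
$-2$. The spherical gradient of $\phi(F)$ is $-\gamma D^T\nabla\phi(F)$. Green's formula
therefore gives, for fixed $x,U_{k+1},\zeta$,
\begin{equation}\label{green}
 \E_\theta[\phi(F)\eta]=-\gamma\,\E_\theta[\Pi\nabla\phi(F)],\qquad
 \E_\theta\Pi=\E_\theta[\eta\eta^T]=\frac{d|g|^2\I_d+(d-2)gg^T}{d+2}.
\end{equation}
Let $\Lambda$ be the expectation of $\Pi$ at $x=0$. By \eqref{gamma}, \eqref{green} and
$d\geqslant2$,
\begin{equation}\label{lambda}
 \Lambda=\Gamma-\E[\zeta^2]Q,\qquad\frac1{2L}\I_d\preceq\Lambda\preceq C\I_d,\qquad
 \|\E\Pi(x)-\Lambda\|\leqslant C|x|\quad\text{for }|x|\leqslant1.
\end{equation}

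For a $C^1$ matrix field $B$, let $(\dv B)_i=\sum_j\partial_jB_{ij}$. Applying
\eqref{score} to the functions $B_{ij}\psi$, with $\psi\in C^1(\R^d)$, gives
\begin{equation}\label{matrixibp}
 \E^\G[wB(X_k)\nabla\psi(X_k)]=\E^\G\big[\psi(X_k)\big(B(X_k)S-w\dv B(X_k)\big)\big].
\end{equation}
Here $B$ and $\psi$ may also depend on $\theta$, since $w$, $S$ and $X_k$ do not.

\begin{lemma}\label{lem:step}
Let $(w,S)$ be a weighted score at time $k$. Let $K$ be a deterministic positive definite
matrix with $\|K\|\leqslant C\gamma$. Put
\[
 \hat w=\chi(X_k)w,\qquad\hat S=\chi(X_k)S-w\nabla\chi(X_k),\qquad w'=\iota\hat w.
\]
There is a weighted score $(w',S')$ at time $k+1$ such that, with $\eta$ evaluated at
$X_k$,
\begin{gather}
 KS'=(K+\gamma KH-\gamma^2\Lambda)\hat S-\gamma w'\eta+\Delta,\label{step}\\
 |\E_k\Delta|\leqslant C\gamma^2\big((|X_k|+\gamma d)|\hat S|+d\big),\qquad
 \E_k|\Delta|^2\leqslant C\gamma^4\big(d|\hat S|^2+d^3\big).\label{steperr}
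\end{gather}
\end{lemma}
\begin{proof}
Applying \eqref{score} to $\chi\phi$ shows that $(\hat w,\hat S)$ is a weighted score at
time $k$. It vanishes when $|X_k|>2\delta$. On $\{\iota=1\}$, let
$B=(K-\gamma^2\Pi)J^{-T}$, which is $C^1$ in $x$. The chain rule gives
\[
 K\nabla\phi(F)=\gamma^2\Pi\nabla\phi(F)+B\,\nabla_x(\phi\circ F).
\]
Multiply by $w'$ and integrate. Treat the first term by \eqref{green} and the second by
\eqref{matrixibp}. This shows that
\[
 KS'=\iota B\hat S-w'\dv B-\gamma w'\eta
\]
defines a weighted score at time $k+1$. Thus \eqref{step} holds with
\[
 \Delta=(\iota B-\bar B)\hat S-\hat w\,\iota\dv B,\qquad
 \bar B=K+\gamma KH-\gamma^2\Lambda.
\]

To estimate $\Delta$, fix $x$ with $|x|\leqslant1$ and two deterministic unit vectors
$h,v$. In this proof, $O(t)$ is a random variable whose $\bL^p$ norm is at most $C_pt$
for every $p$. The quantities $|g|$, $\|A\|$ and $\|\partial_jA\|$ are at most
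$C\zeta=O(1)$, and $1-\iota=O(n^{-3})$. For any unit vector $z$ independent of $\theta$,
we have $\ip\theta z=O(1)$. Hence
\[
 |D^Th|\leqslant|\ip\theta g|+|g||\ip\theta h|=O(1),\qquad\|D\|=O(\sqrt d).
\]
The matrix $\partial_jD$ satisfies the same bounds, because $D$ is linear in $g$. It
follows that
\[
 \ip h{\Pi v}=O(1),\qquad\ip h{\Pi A\theta}=O(d),\qquad\ip h{KA\theta}=O(\gamma),\qquad
 \iota(\kappa-1)=O(\gamma d),
\]
and that the partial derivatives in $x$ of these four quantities satisfy the same
respective bounds. Insert them into the identity
\[
 \ip h{Bv}=\ip h{Kv}-\gamma^2\ip h{\Pi v}
 +\gamma\kappa\ip\theta v\big(\ip h{KA\theta}-\gamma^2\ip h{\Pi A\theta}\big).
\]
Since $\gamma d\leqslant1$, we obtain
\[
 \iota\ip h{Bv}=\ip h{(K-\gamma^2\Pi+\gamma KA\theta\theta^T)v}+O(\gamma^3d),\qquad
 \iota\ip h{(\partial_jB)v}=O(\gamma^2).
\]
In particular, $\ip h{(\iota B-\bar B)v}=O(\gamma^2)$. Now take expectations, using
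$\E[A\theta\theta^T]=\nabla^2f(x)$ and \eqref{lambda}. This gives
\[
 \|\E[\iota B]-\bar B\|\leqslant C\gamma^2(|x|+\gamma d),\qquad
 |\E[\iota\dv B]|\leqslant C\gamma^2d.
\]
Summing second moments over $h$ in an orthonormal basis gives
\[
 \E|(\iota B-\bar B)v|^2\leqslant C\gamma^4d,\qquad
 \E|\iota\dv B|^2\leqslant C\gamma^4d^3.
\]
As $X_k$, $\hat w$ and $\hat S$ are $\F_k$-measurable, \eqref{steperr} follows.
\end{proof}

\subsection{Initialization}

To start the recursion, we show that two consecutive directions regularize the law. A
crude polynomial bound on the resulting score is enough.

\begin{lemma}\label{lem:seed}
There are a deterministic time $m_1\in[m,m+C\log n]$ and a weighted score $(w,S)$ at time
$m_1$ such that $\E[1-w]\leqslant C/\sqrt n$ and $|S|\leqslant n^C$.
\end{lemma}
\begin{proof}
We begin with two geometric facts. Write $u=\theta/\sqrt d$. For $g\neq0$, let
$e=g/|g|$, $s=\ip ue$ and $\nu=e-2su$. Then $|\nu|=1$, $\ip u\nu=-s$ and $D^T\nu=0$. The
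matrix $D/(\sqrt d|g|)$ acts as multiplication by $s$ on $\{u,e\}^\perp$ and vanishes on
$u$. If $|s|<1$, it maps the unit vector $e'=(e-su)/\sqrt{1-s^2}$ to the unit vector
$se'+\sqrt{1-s^2}\,u$. It therefore has $d-1$ singular values at least $|s|$, and
\begin{equation}\label{sing}
 |D^Th|\geqslant|g|\,|s|\dist(h,\R\nu)\qquad\text{for all }h.
\end{equation}

Next, let $|e|=1$ and $|z'|\geqslant1$. Denote by $(\xi,\varphi)$ the polar coordinates
of the projection of $u$ on a plane containing $e$ and $z'$. The angle $\varphi$ is
uniform and independent of $\xi$, and for some fixed $\alpha$,
\[
 \ip ue\ip u{z'}=\tfrac12\xi^2|z'|\big(\cos(2\varphi-\alpha)+\cos\alpha\big).
\]
If $d=2$, then $\xi=1$. If $d>2$, then
$\P(\xi^2\leqslant t)=1-(1-t)^{d/2-1}\leqslant dt$ for $t\in[0,1]$. In both cases
$\E\xi^{-1}\leqslant2\sqrt d$. The cosine of a uniform angle lies in a given interval of
length $t$ with probability at most $C\sqrt t$. Consequently,
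\begin{equation}\label{anti}
 \sup_{b\in\R}\P\big(|\ip ue\ip u{z'}-b|\leqslant n^{-2}\big)
 \leqslant C\sqrt d/n\leqslant C/\sqrt n.
\end{equation}

Call a time $j$ good if $1/2\leqslant\zeta_j\leqslant32L^2$ and
$|\nabla f_{U_j}(0)|^2\geqslant1/(2L)$. By Assumption~\ref{a:smooth} and the
Paley--Zygmund and Markov inequalities, this has probability at least $c$. Put
$m_1=m+2\lceil C\log n\rceil$. Let $\tau$ be the first element of
$\{m,m+2,\dots,m_1-2\}$ such that $\tau+1$ and $\tau+2$ are good. It exists with
probability at least $1-1/n$, and it is a function of the frozen variables. If $\tau$
does not exist, or if $|X_\tau|>\delta$, take $(w,S)=(0,0)$.

Otherwise, fix $X_\tau$ and regard $X_{\tau+2}$ as a $C^2$ function of
$(\theta_1,\theta_2)=(\Theta_{\tau+1},\Theta_{\tau+2})$. Subscripts $1$ and $2$ refer to
these two iterations. Since $|X_{\tau+1}|\leqslant\delta+Cd/m\leqslant2\delta$, we have
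$c\leqslant|g_1|,|g_2|\leqslant C$. The differential of our function along
$\mathbb S\times\mathbb S$ is $\mathcal D=-(\gamma_1J_2D_1,\ \gamma_2D_2)$. Let
$\mathcal M=\mathcal D\mathcal D^T$. By \eqref{sing},
\begin{equation}\label{mall}
 \ip h{\mathcal Mh}\geqslant cn^{-2}
 \Big(s_1^2\dist(J_2^Th,\R\nu_1)^2+s_2^2\dist(h,\R\nu_2)^2\Big).
\end{equation}
Given $\theta_1$, choose a unit vector $z\perp\nu_1$ and put
$z'=(2\I_d-\gamma_2dA_2)z$. Then $|z'|\geqslant1$, the vectors $z,z',e_2$ do not depend on
$\theta_2$, and
\[
 \ip z{J_2^T\nu_2}=\ip z{e_2}-\ip{u_2}{e_2}\ip{u_2}{z'}.
\]
By three applications of \eqref{anti}, the numbers $s_1^2$, $s_2^2$ and
$|\ip z{J_2^T\nu_2}|$ all exceed $n^{-2}$ with probability at least $1-C/\sqrt n$. On this
event, let $h$ be a unit vector with $\dist(h,\R\nu_2)<n^{-2}/8$. Since
$\|J_2\|\leqslant2$,
\[
 \dist(J_2^Th,\R\nu_1)\geqslant|\ip z{J_2^Th}|\geqslant n^{-2}/2-n^{-2}/4.
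\]
So for every unit vector $h$, one of the two distances in \eqref{mall} is at least
$n^{-2}/8$. Thus $\mathcal M\succeq cn^{-8}\I_d$ and $\tr\mathcal M^{-1}\leqslant n^9$ on
this event.

Set $w=\chi_0(n^{-9}\tr\mathcal M^{-1})$, with $w=0$ where $\mathcal M$ is singular. The
$i$-th column of $w\mathcal D^T\mathcal M^{-1}$ is a $C^1$ tangent vector field on
$\mathbb S\times\mathbb S$. The derivative of $\phi(X_{\tau+2})$ along it equals
$w\,\partial_i\phi(X_{\tau+2})$. Let $S^{(i)}$ be minus its divergence. The divergence
theorem gives \eqref{score} at time $\tau+2$. By Assumption~\ref{a:smooth}, $\mathcal D$
and its first derivatives are bounded by $n^C$. Moreover,
$\|\mathcal M^{-1}\|\leqslant2n^9$ on the support of $w$. Hence $|S|\leqslant n^C$.

To pass from time $\tau+2$ to time $m_1$, replace $(w,S)$ at each iteration by
$(\iota w,\ \iota J^{-T}S-\iota w\dv J^{-T})$. This preserves \eqref{score}, by
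\eqref{matrixibp} with $B=J^{-T}$ and $\psi=\phi\circ F$. Each iteration changes $|S|$
into at most $2|S|+n^C$, and there are at most $C\log n$ of them. The final pair is
$\F_{m_1}$-measurable. The bound on $\E[1-w]$ follows from the probability estimates
above, \eqref{tail} and $\P(\iota=0)\leqslant Cn^{-3}$.
\end{proof}

\begin{lemma}\label{lem:burn}
There are a deterministic time $m_2\in[m,m+Cd\log n]$ and a weighted score $(w,S)$ at
time $m_2$ such that $\E[1-w]\leqslant C/\sqrt n$ and $\|S\|_2\leqslant Cm$.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{lem:seed}. For $m_1\leqslant k\leqslant2m$, apply
Lemma~\ref{lem:step} with $K=(ad/m^2)\I_d$, where $a$ is a large constant. For $n$ large
in terms of $a$, we have $\|K\|\leqslant\gamma$. The constants in \eqref{steperr}
therefore do not depend on $a$.

Let $\lambda=\gamma^2m^2/(ad)$. Then $1/(4a)\leqslant\lambda d\leqslant1/a$ and
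$\gamma/\lambda\leqslant4an^{-1/4}$. Note that $\E_k[w'\eta]=0$ and
$\E_k|w'\eta|^2\leqslant Cd$, and recall that $\hat S=0$ if $|X_k|>2\delta$. For $a$ large
and then $n$ large, \eqref{lambda}, \eqref{step} and \eqref{steperr} give
\begin{gather*}
 |\E_kS'|\leqslant\Big(1-\frac\lambda{4L}\Big)|\hat S|+C\lambda d,\\
 \E_k|S'-\E_kS'|^2\leqslant C\lambda^2\big(d|\hat S|^2+d^3+dk^2\big)
 \leqslant\frac{C\lambda}a\big(|\hat S|^2+m^2\big).
\end{gather*}
By \eqref{tail}, $\|\hat S\|_2\leqslant\|S\|_2+C/n\leqslant\|S\|_2+C\lambda d$. Using the
convexity of the square and fixing $a$ large enough, we obtain
\[
 \|S'\|_2^2\leqslant\Big(1-\frac\lambda{8L}\Big)\|S\|_2^2+C\lambda m^2.
\]
The initial value is at most $n^C$, so $\|S\|_2^2\leqslant Cm^2$ after $Cd\log n$
iterations. This happens before time $2m$. Each iteration lowers $\E w$ by at most
$\P(|X_k|>\delta)+\P(\iota=0)\leqslant Cn^{-5/2}$.
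\end{proof}

\subsection{Comparison with a Gaussian score}

Define $\G$-measurable means and deterministic covariances by
\begin{align*}
 M_m&=X_m,&M_{k+1}&=P_kM_k-k^{-1}\zeta_{k+1}\nabla f_{U_{k+1}}(0),\\
 K_{m_2}&=(d/m^2)\I_d,&K_{k+1}&=P_kK_kP_k+k^{-2}\Lambda.
\end{align*}
With $\ell_k=k-m_2+d\leqslant k$, we have
\begin{equation}\label{K}
 c\,\frac{\ell_k}{k^2}\I_d\preceq K_k\preceq C\,\frac{\ell_k}{k^2}\I_d
 \qquad(k\geqslant m_2).
\end{equation}
To see this, expand the recursion and use \eqref{lambda}. If $k\leqslant2m_2$, all the
matrices $\Phi$ involved lie between $c\I_d$ and $\I_d$. If $k>2m_2$, the upper bound
$C/k$ follows from $2\rho>1$, and the terms of index at least $k/2$ give the lower bound
$c/k$.

\begin{proposition}\label{prop:score}
There is a weighted score $(w_n,S_n)$ at time $n$ such that
\[
 \E[1-w_n]\leqslant C/\sqrt n,\qquad\|K_nS_n-w_n(X_n-M_n)\|_2\leqslant C\beta_n.
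\]
\end{proposition}
\begin{proof}
Start from Lemma~\ref{lem:burn} and apply Lemma~\ref{lem:step} at each time
$k\geqslant m_2$ with $K=K_{k+1}$, which \eqref{K} allows. This defines weighted scores
$(w_k,S_k)$. As before, each iteration lowers $\E w_k$ by at most $Cn^{-5/2}$, which gives
the first claim.

Let $Z_k=X_k-M_k$. Then $Z_m=0$ and
\begin{equation}\label{Zrec}
 Z_{k+1}=P_kZ_k-\gamma\eta-\gamma T,\qquad T=g(X_k)-g(0)-HX_k.
\end{equation}
Here $\E_k\eta=0$, $|\E_kT|\leqslant C|X_k|^2$, $\E_k|T|^2\leqslant C|X_k|^2$ and
$\|\eta+T\|_4\leqslant C\sqrt d$. Burkholder's inequality in Hilbert space states that
$\|\sum\xi_j\|_4^2\leqslant C\sum\|\xi_j\|_4^2$ for martingale differences, with an
absolute constant. Together with Lemma~\ref{lem:mom}, it yields
\begin{equation}\label{Z}
 \|Z_k\|_4\leqslant C\Big(\sum_{j=m}^{k-1}\Big(\frac jk\Big)^{2\rho}\frac d{j^2}\Big)^{1/2}
 +C\sum_{j=m}^{k-1}\Big(\frac jk\Big)^\rho\frac d{j^2}
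 \leqslant C\,\frac{\sqrt{d(k-m)}}k.
\end{equation}
For the last step, both sums are at most $Cd(k-m)/k^2\leqslant C$ when $k\leqslant2m$.
When $k>2m$, they are at most $Cd/k$ and $Cd/\sqrt{km}$ respectively.

Put $R_k=K_kS_k-w_kZ_k$ and $y_k=\|R_k\|_2$. By Lemma~\ref{lem:burn} and \eqref{Z},
\begin{equation}\label{y0}
 y_{m_2}\leqslant C\,\frac dm\sqrt{\log n}.
\end{equation}
The vector $\hat R=K_k\hat S-\hat wZ_k=\chi(X_k)R_k-w_kK_k\nabla\chi(X_k)$ vanishes when
$|X_k|>2\delta$. By \eqref{tail} and \eqref{K},
\begin{equation}\label{Rhat}
 \|\hat R\|_2\leqslant y_k+C\gamma^2,\qquad
 \gamma^2|\hat S|\leqslant C\big(|\hat R|+|Z_k|\big)/\ell_k.
\end{equation}
The definition of $K_{k+1}$ gives
\[
 K_{k+1}+\gamma K_{k+1}H-\gamma^2\Lambda=P_kK_k+\Omega_k,\qquad
 \Omega_k=\gamma^3\Lambda H-\gamma^2P_kK_kH^2,\qquad\|\Omega_k\|\leqslant C\gamma^3.
\]
Subtract $w_{k+1}$ times \eqref{Zrec} from \eqref{step}. The leading noise term
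$\gamma w_{k+1}\eta$ cancels exactly, and we are left with
\[
 R_{k+1}=P_k\hat R+\Delta',\qquad
 \Delta'=\Delta+\Omega_k\hat S+\hat w(1-\iota)P_kZ_k+\gamma\hat w\iota T.
\]
We now use \eqref{steperr}, \eqref{Rhat}, Lemma~\ref{lem:mom}, the bound
$\P(\iota=0)\leqslant Cn^{-6}$, and $\gamma d\leqslant\min(\delta,\sqrt{d/k})$. They give
\begin{align*}
 \|\E_k\Delta'\|_2&\leqslant\frac{C\delta}{\ell_k}\,y_k
 +\frac C{\ell_k}\sqrt{\frac dk}\,\|Z_k\|_4+\frac{Cd}{k^2},\\
 \|\Delta'\|_2^2&\leqslant\frac{Cd}{\ell_k^2}\big(y_k^2+\|Z_k\|_2^2\big)+\frac{Cd^2}{k^3}.
\end{align*}
By orthogonality,
$y_{k+1}^2\leqslant(\|P_k\hat R\|_2+\|\E_k\Delta'\|_2)^2+\|\Delta'\|_2^2$. In view of
\eqref{Z}, it follows that $y_{k+1}^2\leqslant(a_ky_k+u_k)^2+v_k^2$, where
\[
 a_k=1-\frac\rho k+\frac{C\delta}{\ell_k}+\frac{Cd}{\ell_k^2},\qquad
 u_k=\frac{Cd\sqrt{k-m}}{\ell_k\,k^{3/2}}+\frac{Cd}{k^2},\qquad
 v_k^2=\frac{Cd^2(k-m)}{\ell_k^2\,k^2}+\frac{Cd^2}{k^3}.
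\]
Over $m_2\leqslant k<n$, we have $\sum\delta/\ell_k\leqslant C\delta\log n\leqslant C$ and
$\sum d/\ell_k^2\leqslant2$. Hence $\prod_{j=k}^{n-1}a_j\leqslant C(k/n)^\rho$, and
\eqref{unroll} applies with $k_0=m_2$.

For $k>2m_2$, we have $u_k\leqslant Cd/k^2$ and $v_k^2\leqslant Cd^2/k^3$. These indices
contribute at most $C\beta_n$, by \eqref{sums}. For the other indices, the inequality
$k-m\leqslant\ell_k+Cd\log n$ gives
\[
 \sum_{k=m_2}^{2m_2}u_k\leqslant\frac{Cd}{m^{3/2}}\big(\sqrt m+\sqrt d\,\log^{3/2}n\big)
 \leqslant\frac{Cd}m,\qquad
 \sum_{k=m_2}^{2m_2}v_k^2\leqslant\frac{Cd^2\log n}{m^2}.
\]
Together with \eqref{y0}, they contribute at most $C(m/n)^\rho(d/m)\sqrt{\log n}$. By
\eqref{forget}, we conclude that $y_n\leqslant C\beta_n$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Let $G$ be a standard Gaussian vector, independent of everything else. We need the
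following form of Lindeberg's argument.

\begin{lemma}\label{lem:lind}
Let $\xi_k$ be finitely many independent centered vectors with
$\|\ip{\xi_k}h\|_4\leqslant b_k|h|$ for all $h$, where $\sum b_k^2\leqslant C$. If
$K\succeq c\I_d$, then
\[
 \dtv\Big(K^{1/2}G+\sum\xi_k,\ \cN_d\big(0,K+\sum\Cov\xi_k\big)\Big)\leqslant Cd\max_kb_k.
\]
\end{lemma}
\begin{proof}
After multiplication by $K^{-1/2}$, we may assume that $K=\I_d$. For $|\phi|\leqslant1$,
let $u(x)=\E\phi(x+G)$. Bessel's inequality for the Hermite expansion of $\phi(x+\cdot)$
gives $\|\nabla^ju(x)\|_\HS\leqslant\sqrt{j!}$. Replace the $\xi_k$ one at a time by
independent centered Gaussian vectors with the same covariances, and expand $u$ to order
three. The terms of order at most two cancel.

We have $\E|\xi_k|^4\leqslant d^2b_k^4$, and the Gaussian substitute has fourth moment at
most $3d^2b_k^4$. If $\xi_k'$ is an independent copy of $\xi_k$, then
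\[
 \|\E\xi_k^{\otimes3}\|_\HS^2=\E\ip{\xi_k}{\xi_k'}^3\leqslant b_k^3\,\E|\xi_k'|^3
 \leqslant d^{3/2}b_k^6.
\]
The total error is thus at most $C\sum(db_k^3+d^2b_k^4)\leqslant C(t+t^2)$, with
$t=d\max b_k$. Since $\dtv\leqslant1$, the term $t^2$ can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Write $r=r(n,d)$. By \eqref{K}, $nK_n\succeq c\I_d$.

\emph{Step 1: conditional Gaussian approximation.}
Let $\phi$ be smooth and compactly supported, with $|\phi|\leqslant1$. Freeze $\G$ and put
$\psi(y)=\phi(M_n+K_n^{1/2}y)$. Let $\bar\psi$ be its standard Gaussian mean, and let
$(\mathsf P_t)$ be the Ornstein--Uhlenbeck semigroup. The smooth function
$u=-\int_0^\infty(\mathsf P_t\psi-\bar\psi)\,dt$ satisfies
\[
 \tr\nabla^2u(y)-\ip y{\nabla u(y)}=\psi(y)-\bar\psi,\qquad
 |\nabla u|\leqslant\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\frac\pi2.
\]
Let $W=K_n^{-1/2}(X_n-M_n)$. Applying \eqref{score} to the coordinates of
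$x\mapsto K_n^{1/2}\nabla u(K_n^{-1/2}(x-M_n))$ gives
$\E^\G[w_n\tr\nabla^2u(W)]=\E^\G\ip{\nabla u(W)}{K_n^{1/2}S_n}$. Therefore
\[
 \E^\G\big[w_n(\phi(X_n)-\bar\psi)\big]
 =\E^\G\big\langle\nabla u(W),\,K_n^{-1/2}\big(K_nS_n-w_n(X_n-M_n)\big)\big\rangle.
\]
Take expectations and use Proposition~\ref{prop:score}. Since such functions $\phi$
determine the total variation distance,
\begin{equation}\label{tv1}
 \dtv\big(X_n,\,M_n+K_n^{1/2}G\big)\leqslant C\,\E[1-w_n]+C\sqrt n\,\beta_n\leqslant Cr.
\end{equation}

\emph{Step 2: reduction to independent summands.}
We have $M_n=M_n'+\Phi_{m,n}(X_m-Y_m)$, where
\[
 M_n'=-\sum_{k=n_0}^{m-1}\frac1k\Phi_{k+1,n}\varepsilon_{k+1}
 -\sum_{k=m}^{n-1}\frac1k\Phi_{k+1,n}\zeta_{k+1}\nabla f_{U_{k+1}}(0).
\]
Translating $\cN_d(0,K_n)$ by $h$ moves it by at most $|K_n^{-1/2}h|$ in total variation.
The sequence $k^\rho\beta_k$ is nondecreasing, so Lemma~\ref{lem:mom} gives
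\begin{equation}\label{tv2}
 \dtv\big(M_n+K_n^{1/2}G,\,M_n'+K_n^{1/2}G\big)
 \leqslant C\sqrt n\,(m/n)^\rho\beta_m\leqslant Cr.
\end{equation}
The summands of $\sqrt nM_n'$ satisfy the hypothesis of Lemma~\ref{lem:lind} with
$b_k=C\sqrt n\,k^{-1}(k/n)^\rho$. Indeed, $\sum b_k^2\leqslant C$ because $\rho>1/2$.
Moreover, $d\max b_k\leqslant Cr$ by \eqref{sums}. With $\tilde\Sigma=K_n+\Cov M_n'$, we
obtain
\begin{equation}\label{tv3}
 \dtv\big(M_n'+K_n^{1/2}G,\,\cN_d(0,\tilde\Sigma)\big)\leqslant Cr.
\end{equation}

\emph{Step 3: identification of the covariance.}
Let $\Sigma_k=\Cov Y_k$. By \eqref{lambda}, $\zeta_k\nabla f_{U_k}(0)$ has covariance
$\Gamma-\Lambda$. Hence
\[
 \tilde\Sigma-\Sigma_n=\frac d{m^2}\Phi_{m_2,n}^2
 -\sum_{k=m}^{m_2-1}\frac1{k^2}\Phi_{k+1,n}\Lambda\Phi_{k+1,n}.
\]
By \eqref{forget}, this matrix has norm at most
$C(m/n)^{2\rho}dm^{-2}\log n\leqslant C\beta_n^2/d$.

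By \eqref{sigma} and \eqref{gamma}, we have $c\I_d\preceq\Sigma\preceq C\I_d$ and
$H\Sigma+\Sigma H-\Sigma=\Gamma$. Since $\Sigma_{k+1}=P_k\Sigma_kP_k+\Gamma/k^2$, it
follows that
\[
 \Big\|\Sigma_{k+1}-\frac\Sigma{k+1}-P_k\Big(\Sigma_k-\frac\Sigma k\Big)P_k\Big\|
 \leqslant\frac C{k^3}.
\]
Starting from $\Sigma_{n_0}=0$ and using \eqref{sums}, we get
\[
 \Big\|\Sigma_n-\frac\Sigma n\Big\|\leqslant\frac Cd\Big(\frac dn\Big)^{2\rho}
 +C\sum_{k=n_0}^{n-1}\Big(\frac kn\Big)^{2\rho}\frac1{k^3}\leqslant\frac{C\beta_n^2}d.
\]
Thus $\|n\tilde\Sigma-\Sigma\|_\HS\leqslant Cr^2$. Pinsker's inequality and the formula for
the relative entropy of two Gaussian laws give
$\dtv(\cN_d(0,K),\cN_d(0,\I_d))\leqslant C\|K-\I_d\|_\HS$. Therefore
\[
 \dtv\big(\cN_d(0,\tilde\Sigma),\,\cN_d(0,\Sigma/n)\big)\leqslant\min(1,Cr^2)\leqslant Cr.
\]
Adding \eqref{tv1}, \eqref{tv2} and \eqref{tv3} to this bound proves the theorem.
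\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\begin{proof}
Let $s(x)=\sqrt{1+|x|^2}$ and $\psi(x)=x^{(1)}(s(x)-1)$. For $j\leqslant3$, we have
$\|\nabla^js\|\leqslant Cs^{1-j}$ with an absolute constant. So $\nabla^2\psi$ and
$\nabla^3\psi$ are bounded by absolute constants. Both $\nabla\psi$ and $\nabla^2\psi$
vanish at $0$. For a small absolute constant $\epsilon>0$, the function
\[
 f(x)=\frac\rho2|x|^2-\epsilon\psi(x)
\]
is therefore $1/4$-strongly convex, with $x^*=0$ and $H=\rho\I_d$. Take the $N=2d$
components $f(x)\pm x^{(j)}$, $1\leqslant j\leqslant d$. Then $Q=\I_d/d$, and
Assumptions~\ref{a:drift}--\ref{a:start} hold with $n_0=d$ and $X_d=0$. For every
direction law allowed in the theorem, $\Gamma=\E[|V|^2VV^T]/d$ satisfies
$\|\Gamma\|\leqslant C$ and $\tr\Gamma\geqslant d$.

We first bound the bias from below. The matrices $\Phi_{k,n}$ are now scalars, and
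\begin{equation}\label{bias}
 \E X_n^{(1)}=\epsilon\sum_{k=d}^{n-1}\frac1k\Phi_{k+1,n}\,\E\,\partial_1\psi(X_k).
\end{equation}
Since $\partial_1\psi=s-1+(x^{(1)})^2/s$, we have
\[
 \max\big(0,\tfrac12|x|^2-\tfrac18|x|^4\big)\leqslant\partial_1\psi(x)\leqslant2|x|^2.
\]
For $k/d$ large, $\E|Y_k|^2\geqslant cd/k$, because $\tr\Gamma\geqslant d$. By
Lemma~\ref{lem:mom}, $\E|X_k|^4\leqslant C(d/k)^2$ and
$\|X_k-Y_k\|_2\leqslant C\beta_k$, which is $o(\sqrt{d/k})$ as $k/d\to\infty$. Hence there
is a constant $C_1$ such that
\[
 \E\,\partial_1\psi(X_k)\geqslant cd/k\quad\text{and}\quad
 \Phi_{k+1,n}\geqslant c(k/n)^\rho\qquad\text{for }C_1d\leqslant k<n.
\]
For $n/d$ large, these indices contribute at least $c\beta_n$ to \eqref{bias}, in each of
the three regimes. If $\rho\leqslant1$, the other terms are nonnegative. If $\rho>1$,
their sum is at most $C(d/n)^\rho$ in absolute value, which is $o(\beta_n)$ as
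$n/d\to\infty$. Thus $\E X_n^{(1)}\geqslant c\beta_n$ for $n\geqslant C_0d$.

It remains to turn the bias into a distance between distribution functions. Write
$r=r(n,d)$ and $W=\sqrt nX_n^{(1)}=W_0+R$, with $W_0=\sqrt nY_n^{(1)}$. The variable $W_0$
is symmetric, and
\[
 \|W_0\|_2\leqslant C,\qquad\E R\geqslant cr,\qquad\|R\|_2\leqslant Cr.
\]
We have $\E\arctan(tW_0)=0$ and $|\arctan'(y)-1|\leqslant|y|$. Consequently, for $t>0$,
\[
 \E\arctan(tW)\geqslant t\,\E R-t^2\,\E\big[|R|(|W_0|+|R|)\big]
 \geqslant tr\big(c-Ct(1+r)\big).
\]
Choosing $t$ to be a small multiple of $1/(1+r)$ gives
$\E\arctan(tW)\geqslant c\min(1,r)$. For a centered Gaussian variable $Z$, we have
$\E\arctan(tZ)=0$. Integration by parts then yields
\[
 c\min(1,r)\leqslant\E\arctan(tW)-\E\arctan(tZ)
 \leqslant\pi\sup_{y\in\R}\big|\P(W\leqslant y)-\P(Z\leqslant y)\big|.\qedhere
\]
\end{proof}

\end{document}
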